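# Compressed Sensing With Black-Box Prior Information: The Exact Limit at Every SNR and a Decoder That Attains It

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines how many noisy linear measurements are needed when an arbitrary prior on the support is available to the decoder only as a black box. The data vector has length $N$ and at most $K$ non-zero entries, with a known common magnitude and unknown signs. The prior gives the true support probability at least $e^{-H}$, and the decoder can draw samples from it after reweighting individual coefficients. The measurement matrix is power-limited and does not depend on the prior. Suppose that $\log^4N\le K=o(N)$, and fix the signal-to-noise ratio $\rho>0$ and the ratio $h=H/(K\log(N/K))\in(0,1]$. We show that recovery of the support with $o(K)$ errors, in the worst case over priors, has the sharp threshold**

$$M^*=\max_{h\le t\le1}\frac{2H\,(1+\log(t/h))}{\log(1+t\rho)}.$$

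**Above $M^*$, a polynomial-time decoder succeeds with a Gaussian matrix whose column powers follow an explicit law, and recovery is exact if $K=N^{o(1)}$. Below $M^*$, no matrix works with any decoder that makes $e^{o(H)}$ queries, whatever its running time. A decoder that can read the whole prior needs only the term $t=h$, which is strictly smaller whenever $h<1$.**

***Index Terms*—Compressed sensing, model-based recovery, power allocation, prior information, query complexity, support recovery.**

## I. Introduction

Scarlett, Evans and Dey [1] studied support recovery when the $i$-th coefficient is non-zero with a probability $p_i$ known to the decoder, independently of the others. They showed that the entropy of the support governs the number of measurements used by an exhaustive decoder. They also proposed weighted versions of standard algorithms, whose simulated performance depended on the same entropy. This raises the question of how much of the value of prior information a tractable decoder can obtain.

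The question is harder for the priors that arise in applications, where the coefficients are dependent. Such a prior is too large to list, and algorithms use it through a subroutine, such as a projection onto a signal model [2], [3] or a denoiser [4]. We take the subroutine as the definition of what the decoder knows. We then optimize jointly over all measurement matrices and all decoders, and find the exact answer at every fixed signal-to-noise ratio (SNR).

### A. Notation

Logarithms are natural, $[B]=\{1,\dots,B\}$, and $\|\cdot\|$ is the Euclidean norm. We write $\mathrm{Ent}(\cdot)$ for Shannon entropy and $I(\cdot\,;\cdot)$ for mutual information. Limits are taken as $N\to\infty$, and "with high probability" (w.h.p.) means with probability $1-o(1)$. Implied constants may depend on the fixed parameters $h,\rho,\epsilon$, but not on the prior or the data vector.

### B. Problem Statement

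The decoder observes

$$\mathbf y=\mathbf A\mathbf x+\mathbf n,\qquad \mathbf n\sim \mathrm N(0,\sigma^2\mathbf I_M),$$

where $\mathbf x\in\{0,\pm\mu\}^N$ has support $S$. We set

$$L=\log\frac NK,\qquad H=hKL,\qquad \rho=\frac{K\mu^2}{\sigma^2},$$

and assume throughout that $h\in(0,1]$ and $\rho>0$ are fixed and that $\log^4N\le K=o(N)$. These parameters are known. Without loss of generality $\mu=1$, so that $\sigma^2=K/\rho$.

A *prior* is any distribution $P$ on the subsets of $[N]$. The pair $(P,\mathbf x)$ is *admissible* if $|S|\le K$ and $P(S)\ge e^{-H}$. Thus $h$ is the fraction of the uncertainty in the support that the prior leaves.

The matrix $\mathbf A$ may be random. Its law cannot depend on $(P,\mathbf x)$, and it must satisfy

$$E\|\mathbf A\|_F^2\le MN, \tag{1}$$

as the $\mathrm N(0,1)$ matrix of [1] does. The decoder knows $\mathbf A$ and the randomness that generated it.

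The decoder learns about $P$ through adaptive *queries*. A query is a vector $\mathbf w\in\mathbb R^N$, and the answer is a fresh sample from

$$P_{\mathbf w}(S')\propto P(S')\exp\Big(\sum_{i\in S'}w_i\Big).$$

Averaging polynomially many answers gives the support probabilities under $P_{\mathbf w}$ to inverse-polynomial accuracy. It therefore also gives the posterior-mean denoiser of the support for noise that is independent across coefficients. Large query vectors simulate conditioning on given coefficients, as well as the model projection of [2].

A sequence of matrices and decoders is *reliable* if there is $\delta_N\to0$ such that, for every admissible pair, the output $\widehat S$ satisfies

$$\Pr\big(|S\triangle\widehat S|>\delta_NK\big)\le\delta_N .$$

### C. Contributions and Previous Work

*1) Contributions:* Define

$$m=\max_{h\le t\le1}\frac{2h\log(et/h)}{\log(1+t\rho)},\qquad M^*=mKL. \tag{2}$$

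- We construct a matrix with $(1+\epsilon)M^*$ rows and a polynomial-time decoder that is reliable. No smoothness, mixing or product structure is required of the prior.
- We prove that $(1-o(1))M^*$ measurements are necessary for every matrix satisfying (1) and every decoder making $e^{o(H)}$ queries.
- We show that the threshold for a decoder that reads all of $P$ is $2H/\log(1+h\rho)$. This gives the exact cost of black-box access.

*2) Previous Work on Information-Theoretic Limits:* The sufficient conditions of [1] use exhaustive search and do not cover fixed $\rho$; the corresponding entry of [1, Table II] is empty. Without prior information, Gaussian matrices have the threshold $2KL/\log(1+\rho)$ for sufficiently sparse binary signals [5]. For general priors, posterior sampling is optimal up to constant factors [6], but it can be computationally intractable [7].

*3) Previous Work on Exploiting Prior Information:* Model-based recovery [2], [3] attains $O(K+H)$ measurements from suitable projections, without sharp constants. Denoiser-based message passing [4] has a rigorous state evolution for Lipschitz denoisers at linear scaling [8]. Sharp message-passing thresholds at sublinear sparsity are known for uniformly random supports [9], and efficient diffusion-based recovery has been proved for Bernoulli–Gaussian priors [10]. We are not aware of an earlier sharp threshold that holds over all matrices and all black-box decoders.

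*4) Sources of the Techniques:* Power allocation with successive decoding comes from sparse superposition codes [11]–[13], and the case $h=1$ of our construction is essentially theirs. Our orthogonalized statistics follow [11], [12], and are analyzed by Gaussian conditioning [14]. Inequality (7) is the standard regret bound for Bayesian mixtures [15]. Random codebooks were used to prove query lower bounds for diffusion sampling in [16], and the final summation in our converse is an area argument in the style of [17]. The new ingredients are the power law, the analysis of a causal filter under random powers, and the conversion of a query bound into a bound on mutual information that matches them.

### D. Paper Organization

Section II states and discusses the results, and Section III proves the two main theorems. Section IV concerns implementation, and Section V concludes. The Appendix treats decoders that read the whole prior.

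## II. Information-Theoretic Results

### A. Column Powers

Each column of our matrix receives an independent random power $\gamma$. For $v\ge0$, put

$$\psi(v)=E[\min\{\gamma,v\}],\qquad g(v)=E[\gamma\,\mathbf 1\{\gamma\le v\}].$$

Informally, the decoder misses a coefficient when its power is below a level $v$ set by the prior. Then $g(v)$ is the interference that the coefficient leaves, and $\psi(v)$ is the amount of the entropy budget that it uses. We need the first to be controlled by the second.

*Proposition 1:* Let $\gamma_0=2/(m\rho)$. There is a random variable $\gamma$, with a continuous distribution function and values in a bounded interval $[\gamma_0,\gamma_1]$, that has the following properties.

(i) $E[\gamma]\le1$.

(ii) Let $\phi\ge\gamma_0$ and $\delta\ge0$. If at most $K$ numbers $\beta_i\in[0,\phi]$ satisfy $\sum_i\psi(\beta_i)\le(h\phi+\delta)K$, then

$$\sum_i g(\beta_i)\le\Big(\frac{m\phi}2-\frac1\rho+\frac{m\delta}{2h}\Big)K .$$

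*Proof:* Let $j(v)$, $v\ge\gamma_0$, solve

$$j(\gamma_0)=1,\qquad j'(v)=-\frac m2\,\frac{v-\gamma_0}{v^2}\max\{j/h,1\}. \tag{3}$$

Since $j=\max\{j/h,1\}\min\{j,h\}$, we have

$$(vj)'=\max\{j/h,1\}\Big[\min\{j,h\}-\frac m2\Big(1-\frac{\gamma_0}v\Big)\Big]. \tag{4}$$

The bracket starts at $h$ and decreases strictly to $-\infty$, so it has a unique zero $\gamma_1$. On $[\gamma_0,\gamma_1]$, the right side of (4) decreases continuously from 1 to 0. We take it to be $\Pr(\gamma>v)$. On this interval $\psi=vj$ and $g=\psi-v\psi'=-v^2j'$.

For (i), put $j_1=j(\gamma_1)$ and $u=\gamma_1/\gamma_0$. The definition of $\gamma_1$ and the integral of (3) give

$$\min\{j_1,h\}=\frac m2\Big(1-\frac1u\Big),\qquad \int_{j_1}^1\frac{dj}{\max\{j/h,1\}}=\frac m2\Big(\log u-1+\frac1u\Big).$$

Let $t=\min\{1,h/j_1\}\in[h,1]$. Adding the two identities yields $h\log(et/h)=\frac m2\log u$. By (2), $u\le1+t\rho$. Hence

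$$E[\gamma]=\gamma_1j_1=\frac{\gamma_0u\min\{j_1,h\}}t=\frac{u-1}{t\rho}\le1 .$$

For (ii), every $v>0$ satisfies

$$g(v)\le\frac m2\,(v-\gamma_0)_+\max\Big\{\frac{\psi(v)}{hv},1\Big\}. \tag{5}$$

Indeed, equality holds for $v\le\gamma_1$. For larger $v$, both $g$ and $\psi$ are constant and the right side increases.

If $\psi(\phi)\le h\phi$, then (5) gives $g(\beta_i)\le g(\phi)\le\frac m2(\phi-\gamma_0)$. Otherwise $\psi(v)>hv$ on $(0,\phi]$ by concavity, and (5) gives $g(\beta_i)\le\frac m{2h}(1-\gamma_0/\phi)\psi(\beta_i)$. In either case, sum over $i$ and use $m\gamma_0/2=1/\rho$. ∎

### B. Statement of Main Results

The assumptions of Section I-B are in force.

*Theorem 1: (Sufficient Conditions)* Fix $\epsilon>0$. Let $\mathbf A=\widetilde{\mathbf G}\,\mathrm{diag}(\sqrt{\gamma_i})$, where $\widetilde{\mathbf G}$ has independent $\mathrm N(0,1)$ entries and the $N$ column powers are independent copies of $\gamma$. With

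$$M=\big((1+\epsilon)^2+o(1)\big)M^*$$

rows, there is a reliable decoder that makes $O(N^4)$ queries and polynomially many arithmetic operations. If also $\log K=o(\log N)$, it outputs $\mathbf x$ exactly w.h.p., uniformly over admissible pairs.

*Proof:* See Section III-A. ∎

*Theorem 2: (Necessary Conditions)* Suppose that the matrices satisfy (1), and that the decoder makes at most $Q=e^{o(H)}$ queries on every input. If the sequence is reliable, then $M\ge(1-o(1))M^*$. No bound on computation is assumed.

*Proof:* See Section III-B. ∎

*Proposition 2:* Suppose instead that the decoder is given all of $P$. Then reliability requires $M\ge(1-o(1))M_0$, where

$$M_0=\frac{2H}{\log(1+h\rho)}.$$

For each fixed $\epsilon>0$, it is achievable with $\lceil(1+\epsilon)M_0\rceil$ measurements.

*Proof:* See the Appendix. ∎

### C. Discussion

*1) Discussion of Assumptions:* Theorem 1 holds for each admissible pair, so the data need not be drawn from $P$. A mismatched prior costs only its log-loss $-\log P(S)$. The theorem applies to the model of [1] with equal magnitudes whenever $|S|\le K$ and $-\log P(S)\le H$ hold w.h.p.

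Theorem 2 is a worst-case statement. It does not exclude better performance for a particular prior, or for a matrix tailored to the prior.

*2) Discussion of the Threshold:* For $h<1$ and every $\rho>0$,

$$M_0<M^*<\frac{2KL}{\log(1+\rho)} .$$

For the first inequality, the logarithmic derivative of the ratio in (2) at $t=h$ is $1/h-\rho/((1+h\rho)\log(1+h\rho))$, which is positive. The second holds because $h\log(et/h)\le t$, with equality only at $t=h$, and $t/\log(1+t\rho)$ is strictly increasing. Thus a black-box prior always helps, but never by its full information-theoretic value.

The ratio $M^*/M_0$ tends to 1 as $\rho\to0$ and to $\log(e/h)$ as $\rho\to\infty$. In between, the maximizer in (2) can be interior, as in the first row of Table I.

TABLE I. Thresholds divided by $K\log(N/K)$, for $h=0.1$

| $\rho$ | Whole prior | Black-box prior | No prior ($h=1$) |
|---|---|---|---|
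| $10$ | 0.289 | 0.308 | 0.834 |
| $10^2$ | 0.083 | 0.143 | 0.433 |
| $10^4$ | 0.029 | 0.072 | 0.217 |

*3) Connections With Model-Based CS:* If $P$ is uniform on a model $\mathcal M$ of supports of size $K$, then $H=\log|\mathcal M|$. Formula (2) shows that

$$M^*<2H\iff 1+\rho>e/h .$$

At or below this SNR, no model-independent matrix and no algorithm that uses the model through subexponentially many projections or denoising steps can be reliable with $(2-\epsilon)H$ measurements.

## III. Proofs of Information-Theoretic Results

### A. Proof of Theorem 1

The matrix satisfies (1) by Proposition 1(i). From here on, $\gamma_1$ denotes only the upper endpoint in Proposition 1, the column powers are written $\gamma_{(i)}$, and $\boldsymbol\Gamma=\mathrm{diag}(\sqrt{\gamma_{(i)}})$. Put $\boldsymbol\theta=\boldsymbol\Gamma\mathbf x$ and $\Xi=\log^3N=o(K)$.

*1) A Causal Filter:* Fix $\phi\ge\gamma_0$ and let $\alpha=\sqrt{2L/\phi}$. Given $\mathbf Y\in\mathbb R^N$, define

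$$w_i=\log\cosh\big(\alpha\sqrt{\gamma_{(i)}}\,Y_i\big)-\frac{\alpha^2\gamma_{(i)}}2,\qquad p_i=P_{(w_1,\dots,w_{i-1},0,\dots,0)}(i\in S').$$

The filter estimates $p_i$ by the frequency $\widehat p_i$ of $i$ in $N^3$ answers. By Hoeffding's inequality, $|\widehat p_i-p_i|\le1/N$ except with probability $2e^{-2N}$. Its output is

$$\widehat x_i=\mathrm{sign}(Y_i)\;\mathbf 1\big\{w_i+\log(\widehat p_i+2K/N)\ge L^{3/4}\big\}. \tag{6}$$

*Lemma 1:* Let $(P,\mathbf x)$ be admissible and let $\mathbf Y=\alpha\boldsymbol\theta+\mathbf Z$, where $\mathbf Z$ is standard Gaussian and independent of $\boldsymbol\Gamma$. There is a set $\mathcal B$ with $\Pr((\boldsymbol\Gamma,\mathbf Z)\in\mathcal B)=O(e^{-\Xi})$ such that, outside $\mathcal B$, all estimates with $|\widehat p_i-p_i|\le1/N$ give

$$\sigma^2+\|\boldsymbol\Gamma(\mathbf x-\widehat{\mathbf x})\|^2\le\Big(\frac{m\phi}2+o(1)\Big)K .$$

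*Proof:* Let $\mathcal F_i$ be generated by $(\gamma_{(l)},Z_l)_{l\le i}$. Then $p_i$ is $\mathcal F_{i-1}$-measurable. Each probabilistic bound below fails with probability $O(e^{-\Xi})$, and $\mathcal B$ is the union of these failures.

Put $X_i=1-p_i+p_ie^{w_i}$. The product of the $X_i$ telescopes:

$$\prod_iX_i=\sum_{S'}P(S')e^{\sum_{i\in S'}w_i}\ge e^{-H}e^{\sum_{i\in S}w_i}.$$

Therefore

$$\sum_{i\in S}(w_i-\log X_i)-\sum_{i\notin S}\log X_i\le H. \tag{7}$$

For $i\in S$, define

$$\beta_i=\frac\phi L\min\{\log(1/p_i),L\},\qquad \zeta_i=\alpha\sqrt{\gamma_{(i)}}\,|Z_i|+\log2 .$$

Then $w_i\ge L\gamma_{(i)}/\phi-\zeta_i$, and

$$w_i-\log X_i=-\log\big(p_i+(1-p_i)e^{-w_i}\big)\ge\frac L\phi\min\{\beta_i,\gamma_{(i)}\}-\zeta_i-\log2. \tag{8}$$

A Chernoff bound gives $\sum_{i\in S}|Z_i|\le2K$, so $\sum_{i\in S}\zeta_i=O(K\sqrt L)$.

For $i\notin S$, we have $E[e^{w_i}|\mathcal F_{i-1}]=E[X_i|\mathcal F_{i-1}]=1$. Let $\kappa=\frac12\exp(L^{3/4})$ and $\pi_i=\Pr(X_i\ge\kappa\,|\,\mathcal F_{i-1})$. For large $N$,

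$$E\big[\sqrt{X_i}\,\big|\,\mathcal F_{i-1}\big]=1-\tfrac12E\big[(\sqrt{X_i}-1)^2\,\big|\,\mathcal F_{i-1}\big]\le e^{-\kappa\pi_i/8}.$$

Markov's inequality for the resulting supermartingale gives

$$\frac12\sum_{i\notin S}\log X_i+\frac\kappa8\sum_{i\notin S}\pi_i\le\Xi. \tag{9}$$

*Errors on the support.* By (7)–(9), $\sum_{i\in S}\min\{\beta_i,\gamma_{(i)}\}\le(h\phi+o(1))K$. The power $\gamma_{(i)}$ is bounded and independent of $\mathcal F_{i-1}$, while $\beta_i$ is $\mathcal F_{i-1}$-measurable. Azuma's inequality, with deviation $O(\sqrt{K\Xi})=o(K)$, therefore gives

$$\sum_{i\in S}\psi(\beta_i)\le(h\phi+o(1))K. \tag{10}$$

We have $\log(\widehat p_i+2K/N)\ge-L\beta_i/\phi$. Also, for large $N$, $\zeta_i\le L^{3/4}$ implies $\mathrm{sign}(Y_i)=x_i$. Hence (6) gives

$$\gamma_{(i)}(x_i-\widehat x_i)^2\le\gamma_{(i)}\mathbf 1\{\gamma_{(i)}\le\beta_i+2\phi L^{-1/4}\}+4\gamma_{(i)}\mathbf 1\{\zeta_i>L^{3/4}\}.$$

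Since $g$ is uniformly continuous, the right side has conditional mean at most $g(\beta_i)+o(1)$. By Azuma's inequality, (10) and Proposition 1(ii), the sum over $S$ is at most $(m\phi/2-1/\rho+o(1))K$.

*Errors off the support.* By (7) and (8), $-\sum_{i\notin S}\log X_i\le H+O(K\sqrt L)$. Then (9) gives $\sum_{i\notin S}\pi_i=O(KL/\kappa)=o(K)$.

A false alarm at $i$ requires $(p_i+3K/N)e^{w_i}\ge2\kappa$. It therefore implies the event

$$E_i=\{X_i\ge\kappa\}\cup\{e^{w_i}\ge\kappa N/(3K)\}.$$

The conditional probabilities of these events sum to at most $\sum\pi_i+3K/\kappa=o(K)$. The process $\exp\sum(\mathbf 1_{E_i}-2\Pr(E_i|\mathcal F_{i-1}))$ is a supermartingale, so at most $o(K)+\Xi=o(K)$ of the events occur. Each contributes at most $\gamma_1$ to the error. ∎

*2) The Decoder:* Choose an integer $r$ with $(1+\epsilon)^r\ge1+\rho$, and set

$$\phi_k=\gamma_0(1+\epsilon)^{r-k},\qquad \alpha_k=\sqrt{2L/\phi_k},\qquad M_1=\lceil(1+\epsilon)^2M^*\rceil .$$

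We use $M_1+(r+1)K$ rows; note that $K=o(M^*)$. In the rest of this subsection, $\mathbf G,\mathbf y,\mathbf n$ refer to the first $M_1$ rows of $\widetilde{\mathbf G}$ and their measurements and noise. The other rows form batches $(\mathbf G_k,\mathbf y_k)$, $0\le k\le r$, of $K$ rows each.

**Algorithm 1.** For $k=0,\dots,r$:

1. If $k=0$, set $\mathbf u_0=\mathbf y/\|\mathbf y\|$ and $\widehat\tau_0^2=\|\mathbf y_0\|^2/K$.
2. If $k\ge1$, choose a unit vector $\mathbf f_k$ orthogonal to $\mathbf f_1,\dots,\mathbf f_{k-1}$, using only $\boldsymbol\Gamma\widehat{\mathbf x}^{(k)}$ and these vectors, so that $\boldsymbol\Gamma\widehat{\mathbf x}^{(k)}\in\mathrm{span}(\mathbf f_1,\dots,\mathbf f_k)$. Let $\mathbf u_k$ be the normalized component of $\mathbf G\mathbf f_k$ orthogonal to $\mathbf u_0,\dots,\mathbf u_{k-1}$. Set $\widehat b_k=\langle\mathbf y_k,\mathbf G_k\mathbf f_k\rangle/K$ and $\widehat\tau_k^2=\widehat\tau_{k-1}^2-\widehat b_k^2$.
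3. Let $\widehat{\mathbf c}=(\widehat c_0,\dots,\widehat c_k)$ be the following vector, rounded to $N^{-1}\mathbb Z^{k+1}$:
$$\frac{\alpha_k\widehat\tau_k^2}{\sqrt{M_1}}\Big(\frac1{\widehat\tau_0},\,-\frac{\widehat b_1}{\widehat\tau_0\widehat\tau_1},\,\dots,\,-\frac{\widehat b_k}{\widehat\tau_{k-1}\widehat\tau_k}\Big). \tag{11}$$
4. Draw a fresh standard Gaussian vector $\mathbf Z'$ and form
$$\mathbf Y=\sum_{j=0}^k\widehat c_j\mathbf G^T\mathbf u_j+\alpha_k\sum_{j=1}^k\widehat b_j\mathbf f_j+\sqrt{1-\|\widehat{\mathbf c}\|^2}\;\mathbf Z'.$$
5. Let $\widehat{\mathbf x}^{(k+1)}$ be the output of (6) with $\phi=\phi_k$. If Step 3 or 4 is undefined, set it to zero.

Return $\widehat{\mathbf x}^{(r+1)}$.

*3) Gaussian Conditioning:* Let $\overline{\mathbf G}=[\mathbf G,\mathbf n/\sigma]$ and $\overline{\boldsymbol\theta}=(\boldsymbol\theta,\sigma)$, so that $\mathbf y=\overline{\mathbf G}\,\overline{\boldsymbol\theta}$. Append a zero to each $\mathbf f_j$. Apply Gram–Schmidt to $\overline{\boldsymbol\theta},\mathbf f_1,\mathbf f_2,\dots$ to obtain $\mathbf e_0,\mathbf e_1,\dots$; these vectors are independent because $\sigma>0$. The $\mathbf u_j$ are then the Gram–Schmidt vectors of the sequence $\overline{\mathbf G}\mathbf e_j$. Let $\boldsymbol\Pi_j$ project onto $\mathrm{span}(\mathbf e_0,\dots,\mathbf e_j)$.

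*Lemma 2:* On an extended probability space,

$$\overline{\mathbf G}^T\mathbf u_j=\chi_j\mathbf e_j+(\mathbf I-\boldsymbol\Pi_j)\overline{\mathbf Z}_j .$$

Here the $\overline{\mathbf Z}_j$ are independent standard Gaussian vectors, independent of $\boldsymbol\Gamma$. The variables $\chi_j^2$ and $\|\boldsymbol\Pi_j\overline{\mathbf Z}_j\|^2$ are chi-squared with $M_1-j$ and $j+1$ degrees of freedom respectively.

*Proof:* Condition on $\boldsymbol\Gamma$, the small batches, and the randomness of the decoder and the black box. Reveal $\overline{\mathbf G}\mathbf e_0,\overline{\mathbf G}^T\mathbf u_0,\overline{\mathbf G}\mathbf e_1,\dots$ in order. Each multiplying vector is determined by what has already been revealed. By induction, before step $j$ the block of $\overline{\mathbf G}$ between the orthogonal complements of $\mathbf u_0,\dots,\mathbf u_{j-1}$ and of $\mathbf e_0,\dots,\mathbf e_{j-1}$ is standard Gaussian.

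The new component of $\overline{\mathbf G}\mathbf e_j$ is thus a standard Gaussian vector $\chi_j\mathbf u_j$ in dimension $M_1-j$. The vector $\overline{\mathbf G}^T\mathbf u_j$ has component $\chi_j$ along $\mathbf e_j$. It has no component along $\mathbf e_i$ for $i<j$, because $\overline{\mathbf G}\mathbf e_i\in\mathrm{span}(\mathbf u_0,\dots,\mathbf u_i)$. On the remaining subspace it is a fresh standard Gaussian. Complete this last part to $\overline{\mathbf Z}_j$ with independent Gaussian components. ∎

Define

$$b_j=\langle\boldsymbol\theta,\mathbf f_j\rangle,\qquad \tau_k^2=\|\overline{\boldsymbol\theta}\|^2-\sum_{j\le k}b_j^2,\qquad \mathbf d_k=\tau_k^{-2}\Big(\overline{\boldsymbol\theta}-\sum_{j\le k}b_j\mathbf f_j\Big).$$

Gram–Schmidt gives $\mathbf d_0=\mathbf e_0/\tau_0$ and $\mathbf e_k=(\tau_{k-1}/\tau_k)(\mathbf f_k-b_k\mathbf d_{k-1})$. Substitution then gives $\mathbf d_k=\mathbf d_{k-1}-b_k\mathbf e_k/(\tau_{k-1}\tau_k)$. If $\mathbf c$ denotes (11) with the hats removed, it follows that

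$$\sqrt{M_1}\sum_{j=0}^kc_j\mathbf e_j=\alpha_k\Big(\overline{\boldsymbol\theta}-\sum_{j=1}^kb_j\mathbf f_j\Big),\qquad \|\mathbf c\|^2=\frac{\alpha_k^2\tau_k^2}{M_1}. \tag{12}$$

The vector $\mathbf f_j$ is independent of batch $j$ given $\boldsymbol\Gamma$. By Chebyshev's inequality, w.h.p. all of $|\widehat b_j-b_j|/\tau_0$ and $|\widehat\tau_0^2/\tau_0^2-1|$ are at most $\sqrt{(\log N)/K}$.

We always have $\sigma\le\tau_k\le\tau_0=O(\sigma)$ and $\alpha_k\sigma=O(\sqrt{M_1})$. Thus (11) is a bounded multiple of a smooth function of $\widehat\tau_0^2/\sigma^2$ and the $\widehat b_j/\sigma$, evaluated near a fixed compact subset of its domain. Consequently $\|\widehat{\mathbf c}-\mathbf c\|=O(\sqrt{(\log N)/K})$ w.h.p.

Let $\mathbf Z_j$ consist of the first $N$ entries of $\overline{\mathbf Z}_j$. By Lemma 2 and (12), the vector in Step 4 is

$$\mathbf Y=\alpha_k\boldsymbol\theta+\sum_j\widehat c_j\mathbf Z_j+\sqrt{1-\|\widehat{\mathbf c}\|^2}\;\mathbf Z'+\boldsymbol\Delta, \tag{13}$$

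where $\boldsymbol\Delta$ consists of the first $N$ entries of

$$\sum_j\big(\widehat c_j\chi_j-c_j\sqrt{M_1}\big)\mathbf e_j-\sum_j\widehat c_j\boldsymbol\Pi_j\overline{\mathbf Z}_j+\alpha_k\sum_j(\widehat b_j-b_j)\mathbf f_j .$$

Since $M_1=O(KL)$ and $L\le\log N$, we have $\|\boldsymbol\Delta\|=O(\log N)$ w.h.p.

*4) The Induction:* We claim that, w.h.p., for $0\le k\le r$,

$$\tau_k^2\le\Big(\frac m2(1+\epsilon)\phi_k+o(1)\Big)K. \tag{14}$$

For $k=0$, the law of large numbers gives $\tau_0^2\le(1+1/\rho+o(1))K$, and $m\phi_0/2\ge1+1/\rho$.

Suppose that (14) holds at step $k$. By (12), $\|\mathbf c\|^2\le1/(1+\epsilon)+o(1)$. Hence, w.h.p., Steps 3 and 4 are defined and $1-\|\widehat{\mathbf c}\|^2\ge\eta^2$ for a constant $\eta>0$.

The filter may be very sensitive to its input, and both $\widehat{\mathbf c}$ and $\boldsymbol\Delta$ depend on the $\mathbf Z_j$. The fresh noise $\mathbf Z'$ removes this difficulty. Let $\mathcal B$ be the set of Lemma 1 for $\phi_k$. For each fixed grid point $\mathbf a$ in the unit ball, put

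$$q_{\mathbf a}=\Pr\Big(\big(\boldsymbol\Gamma,\ \textstyle\sum_ja_j\mathbf Z_j+\sqrt{1-\|\mathbf a\|^2}\,\mathbf Z'\big)\in\mathcal B\ \Big|\ \boldsymbol\Gamma,\mathbf Z_0,\dots,\mathbf Z_k\Big).$$

Lemma 1 gives $E[q_{\mathbf a}]=O(e^{-\Xi})$.

The vector $\mathbf Z'$ is independent of all the other quantities in (13). Condition on those quantities, and apply Cauchy–Schwarz to the likelihood ratio of a Gaussian shift. The probability that $(\boldsymbol\Gamma,\mathbf Y-\alpha_k\boldsymbol\theta)\in\mathcal B$ is then at most $q_{\widehat{\mathbf c}}^{1/2}\exp(\|\boldsymbol\Delta\|^2/(2\eta^2))$. There are at most $(2N+1)^{r+1}$ grid points. The probability of this event, together with the high-probability events above, is therefore at most

$$e^{O(\log^2N)}(2N+1)^{r+1}e^{-\Xi/2}=o(1).$$

Thus, w.h.p.,

$$\sigma^2+\|\boldsymbol\Gamma(\mathbf x-\widehat{\mathbf x}^{(k+1)})\|^2\le\Big(\frac{m\phi_k}2+o(1)\Big)K. \tag{15}$$

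For $k<r$, the left side is at least $\tau_{k+1}^2$ by the choice of $\mathbf f_{k+1}$. This proves (14) at step $k+1$.

At $k=r$ we have $m\phi_r/2=1/\rho=\sigma^2/K$. Since every power is at least $\gamma_0$, (15) shows that the output is wrong in $o(K)$ positions. The number of queries is at most $(r+1)N^4$.

*5) Exact Recovery:* Suppose that $\log K=o(\log N)$, so that $L\sim\log N$. Starting from the output of Algorithm 1, repeat the following step $\lceil\log_2K\rceil+1$ times:

$$\boldsymbol\xi=\widehat{\mathbf x}+\frac{\boldsymbol\Gamma^{-1}\mathbf G^T(\mathbf y-\mathbf G\boldsymbol\Gamma\widehat{\mathbf x})}{M_1},\qquad \widehat x_i\leftarrow\mathrm{sign}(\xi_i)\,\mathbf 1\Big\{|\xi_i|>\frac{2+\epsilon}{2+2\epsilon}\Big\}.$$

We have

$$\boldsymbol\xi-\mathbf x=\frac{\boldsymbol\Gamma^{-1}\mathbf G^T\mathbf n}{M_1}+\boldsymbol\Gamma^{-1}\Big(\frac{\mathbf G^T\mathbf G}{M_1}-\mathbf I\Big)\boldsymbol\Gamma(\mathbf x-\widehat{\mathbf x}). \tag{16}$$

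Given $\mathbf n$ and $\boldsymbol\Gamma$, the entries of the first term are Gaussian. W.h.p. their variances are at most $(1+o(1))/(2L(1+\epsilon)^2)$. Hence, w.h.p., their magnitudes are all at most $1/(1+\epsilon)+o(1)$, and those on $S$ are all $o(1)$. A wrong decision therefore requires the corresponding entry of the second term to exceed $\epsilon/(3+3\epsilon)$ in magnitude.

We use the Gaussian restricted isometry bound [18, Ch. 9]: if $d\log N=o(M_1)$, then w.h.p. every $d\times d$ principal submatrix of $\mathbf G^T\mathbf G/M_1-\mathbf I$ has operator norm $o(1)$. Take $d=o(K)$ to be twice the bound on the initial number of errors.

If the current estimate has $D\ge1$ errors, with $D\le d/2$, the second term of (16) has squared norm $o(D)$ on any $\lceil D/2\rceil$ positions. The next estimate thus has fewer than $D/2$ errors. If $D=0$, it has none. This proves exact recovery. ∎

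### B. Proof of Theorem 2

Let $B=\lfloor N/K\rfloor$, and select $K$ disjoint sections of $B$ coefficients each. A word $z\in[B]^K$ specifies a support $S(z)$ with one element in each section. Let $z$ be uniform, and let $\mathbf x$ equal 1 on $S(z)$. Note that $\log B=L+o(1)$.

The idea is that a decoder can only find a hidden word in a random codebook if its measurements are informative about the individual sections. A *half-space* in $[B]^l$ is a set of the form $\{z':\sum_kW_k(z'_k)\ge\tau\}$. Since $[B]^l$ is finite, strict inequalities give the same class of sets.

*Lemma 3:* If a random word $Z$ always lies in a half-space $D\subseteq[B]^l$, then

$$\sum_{k=1}^l\mathrm{Ent}(Z_k)\le\log|D|+\log(2l)+(\log B+2)\sqrt{2l\log(2l)} .$$

*Proof:* Let $\nu=\prod_k\nu_k$ be the product of the marginals of $Z$. Take independent copies $Z^1,\dots,Z^l$, and form $l$ new words by $\widetilde Z^a_k=Z_k^{a+k}$, with superscripts modulo $l$. Each new word has law $\nu$. The new words have the same total $W$-weight as the old ones, so at least one of them lies in $D$. Hence $\nu(D)\ge1/l$.

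Under $\nu$, the variables $V_k=-\log\nu_k(z'_k)$ are independent and non-negative. They satisfy $\Pr(V_k>v)\le Be^{-v}$, so $E[V_k^2]\le(\log B+2)^2$. The inequality $e^{-v}\le1-v+v^2/2$ for $v\ge0$ gives the lower-tail bound [19]

$$\Pr\Big(\sum_kV_k\le\sum_k\mathrm{Ent}(Z_k)-s\Big)\le\exp\Big(-\frac{s^2}{2l(\log B+2)^2}\Big).$$

Take $s=(\log B+2)\sqrt{2l\log(2l)}$. Then a subset of $D$ of $\nu$-measure at least $1/(2l)$ consists of words of probability at most $\exp(s-\sum_k\mathrm{Ent}(Z_k))$. Counting these words proves the lemma. ∎

*Lemma 4:* Under the hypotheses of Theorem 2, let $T$ be any set of $l\ge1$ sections, and let $U$ be a uniformly random subset of $T$ of size $q$. Then, uniformly in $T$ and $q$,

$$E_U\,I(z_U;\mathbf y\,|\,\mathbf A,z_{T^c})\ge\frac ql\min\{lL,H\}-o(KL).$$

*Proof:* Let $J=\lfloor e^H\rfloor$. Draw $J-1$ *decoys*, which agree with $z$ outside $T$ and are independent and uniform on $T$. Let $P$ be the empirical distribution of the supports of $z$ and the decoys. Every realization of $(P,\mathbf x)$ is admissible. We may assume that the decoder makes exactly $Q\ge1$ queries.

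Consider a *shadow run*, which has the same $(\mathbf A,\mathbf y)$ but whose queries are answered using the decoys alone. Let $\omega$ consist of $\mathbf A$, $\mathbf y$, $z_{T^c}$, the decoys and all random choices in the shadow run. Then $\omega$ determines the shadow queries and the shadow output $\widehat S_0$.

For the $a$-th shadow query $\mathbf w$, write $W_a(z')=\sum_{i\in S(z')}w_i$, and let $\Sigma_a$ be the sum of $e^{W_a}$ over the decoys. Identify words that agree with $z$ outside $T$ with elements of $[B]^T$, and define

$$D_a=\Big\{z':e^{W_a(z')}>\frac{\Sigma_a}{QN}\Big\}\quad(1\le a\le Q),\qquad D_0=\big\{z':|S(z')\triangle\widehat S_0|\le\delta_NK\big\}.$$

These are half-spaces determined by $\omega$. For $D_0$, this follows from $|S(z')\triangle\widehat S_0|=K+|\widehat S_0|-2|S(z')\cap\widehat S_0|$.

The real black box returns $S(z)$ with probability $e^{W_a(z)}/(e^{W_a(z)}+\Sigma_a)$, and otherwise answers as in the shadow run. Couple the two runs accordingly. If $z_T$ is in none of $D_1,\dots,D_Q$, they differ with conditional probability at most $1/N$. Reliability therefore gives

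$$\Pr\big(z_T\in D_0\cup\dots\cup D_Q\big)\ge1-\delta_N-1/N. \tag{17}$$

We next show that these sets are small. Any two words in $D_0$ differ in at most $\delta_NK$ sections, so $|D_0|\le2^KB^{\delta_NK}=e^{o(KL)}$.

Each $D_a$ with $a\ge1$ contains fewer than $QN$ decoys, counted with multiplicity. By the Sauer–Shelah lemma, there are at most $2^{N(N+1)}$ half-spaces. A fixed half-space of density at least $8QN^3/(J-1)$ contains fewer than $QN$ decoys with probability at most $e^{-QN^3}$, by Chernoff's bound. A union bound shows that, w.h.p., all of $D_1,\dots,D_Q$ have density below $8QN^3/(J-1)=e^{-H+o(KL)}$. Here we used $\log N=o(KL)$. Thus, w.h.p., every $a\ge0$ satisfies

$$\log|D_a|\le l\log B-\min\{lL,H\}+o(KL), \tag{18}$$

with a deterministic error term.

Let $\iota$ be the first index for which $z_T\in D_\iota$ and (18) holds, and let $\iota=*$ if there is none. By (17), $\Pr(\iota=*)=o(1)$. Apply Lemma 3 to the law of $z_T$ given $(\omega,\iota)$ when $\iota\ne*$, and use the bound $l\log B$ otherwise. This gives

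$$\sum_{k\in T}\mathrm{Ent}(z_k|\omega,\iota)\le l\log B-\min\{lL,H\}+o(KL).$$

Since $\iota$ takes at most $Q+2$ values,

$$E_U\,\mathrm{Ent}(z_U|\omega)\le\log(Q+2)+\frac ql\sum_{k\in T}\mathrm{Ent}(z_k|\omega,\iota).$$

The decoys' entries on $T$ and the random choices are independent of $(\mathbf A,\mathbf y,z)$. Hence $\mathrm{Ent}(z_U|\omega)=\mathrm{Ent}(z_U|\mathbf A,\mathbf y,z_{T^c})$. Subtracting from $\mathrm{Ent}(z_U|\mathbf A,z_{T^c})=q\log B$ completes the proof. ∎

Now order the sections uniformly at random, and let $T_l$ contain the first $l$. Define

$$F(l)=E\,I\big(z_{T_l};\mathbf y\,\big|\,\mathbf A,z_{T_l^c}\big),$$

where the expectation is over the order.

Given $\mathbf A$, $T_l$ and $z_{T_l^c}$, the covariance of $\mathbf A\mathbf x$ has trace at most $B^{-1}$ times the total squared norm of the columns in the sections $T_l$. By (1), the mean of this trace is at most $lMN/(KB)$. The Gaussian maximum-entropy bound and Jensen's inequality give

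$$F(l)\le\frac M2\log\Big(1+\frac lK\cdot\frac N{KB}\,\rho\Big). \tag{19}$$

By the chain rule, $F(l)-F(l-q)$ is the average of $I(z_U;\mathbf y|\mathbf A,z_{T_l^c})$ with $U=T_l\setminus T_{l-q}$. Given $T_l$, this is a uniform subset of size $q$, so Lemma 4 applies.

Fix $t\in[h,1]$ and an integer $n$, and take $q=\lfloor tK/n\rfloor$. Summing over $l=q,2q,\dots,nq$ and using (19), we obtain

$$\liminf_{N\to\infty}\frac M{2KL}\log(1+t\rho)\ge\sum_{j=1}^n\frac tn\min\Big\{1,\frac h{jt/n}\Big\}.$$

As $n\to\infty$, the right side tends to

$$\int_0^t\min\{1,h/v\}\,dv=h\log(et/h).$$

Maximizing the resulting bound over $t$ proves the theorem. ∎

## IV. Practical Decoding Techniques

### A. Implementation

Algorithm 1 has $r+1$ iterations, and one can take $r=\lceil\log(1+\rho)/\log(1+\epsilon)\rceil$. Each iteration uses $O(1)$ matrix–vector products and one left-to-right pass of the filter.

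Sampling is used only to estimate the probabilities $p_i$, and it can be omitted when they are computable directly. For independent coefficients they are the support probabilities of [1]. For a hidden Markov prior with a bounded number of states, the forward recursion gives all of them in $O(N)$ operations. In these cases, Algorithm 1 takes $O(MN)$ operations in total.

Our guarantees are asymptotic, and some error terms decay only as a power of $1/\log(N/K)$. We make no claim about performance at small dimensions.

### B. Comparisons to Existing Work

Rule (6) adds a logarithmic prior weight to a correlation statistic, which is the principle behind the logit-weighted OMP of [1]. Here the weights are updated by filtering, and the correlations are orthogonalized so that the measurements can be reused.

Unlike the analysis in [8], ours places no Lipschitz condition on the denoiser. Inequality (7) holds for every prior, and the added noise in Step 4 makes the filter insensitive to the errors in (13).

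For $h=1$, (3) gives $\Pr(\gamma>v)=1-\frac m2\log(v/\gamma_0)$. This is the exponential power allocation of [11], [13], assigned to the columns at random. For $h<1$, the factor $\max\{j/h,1\}$ accounts for the entropy constraint.

## V. Conclusion

For equal-magnitude signals with sublinear sparsity, we have found the exact number of measurements needed to exploit an arbitrary black-box support prior with a prior-independent matrix. The result holds at every fixed SNR and every fixed entropy ratio. A polynomial-time decoder attains it, and neither another matrix nor subexponentially many queries can improve on it.

Unequal unknown magnitudes and exact recovery for $K=N^{\Theta(1)}$ remain open. So does the tradeoff between $M^*$ and $M_0$ when exponentially many queries are allowed.

## Appendix

### A. Proof of Proposition 2

For necessity, use the notation of Section III-B with $l=\lfloor hK\rfloor$. Let $P$ be uniform on the $B^l\le e^H$ words that agree with $z$ outside $T_l$. A successful output confines $z_{T_l}$ to a set of size $e^{o(KL)}$. Fano's inequality gives $F(l)\ge H-o(KL)$, and (19) gives the claim.

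For sufficiency, let $\mathbf A$ have independent $\mathrm N(0,1)$ entries. Accept $\mathbf x'$ if $(P,\mathbf x')$ is admissible and

$$\|\mathbf y-\mathbf A\mathbf x'\|^2\le(1+M^{-1/4})M\sigma^2 .$$

As in [1], output an accepted vector with the smallest support. The true vector is accepted w.h.p. It thus suffices to consider candidates whose support $S'$ satisfies $l'=|S'\setminus S|\le l=|S\setminus S'|$.

Put $\boldsymbol\xi=\mathbf A_S(\mathbf x-\mathbf x')_S+\mathbf n$. There are at most $3^K=e^{o(M)}$ such vectors, so w.h.p. all of them satisfy $\|\boldsymbol\xi\|^2\ge(1-o(1))M(\sigma^2+l)$.

Condition on $\mathbf A_S$ and $\mathbf n$. The rest of the residual is $\mathrm N(0,l'\mathbf I)$. A Chernoff bound with parameter $1/(2\sigma^2)$ shows that $\mathbf x'$ is accepted with probability at most

$$\exp\Big(-\frac M2\Big[\log\Big(1+\frac{l'}{\sigma^2}\Big)+\frac{l-l'}{\sigma^2+l'}\Big]+o(M)\Big)\le\Big(1+\frac{l\rho}K\Big)^{-M/2}e^{o(M)},$$

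where the last step uses concavity of the logarithm.

For a given $l$, there are at most $\exp(\min\{H,lL\}+O(K))$ candidates. If $M=\lceil(1+\epsilon)M_0\rceil$, concavity and monotonicity give

$$\frac M2\log(1+l\rho/K)\ge(1+\epsilon)\min\{H,lL\}.$$

For every fixed $\delta>0$, a union bound therefore excludes all $l\ge\delta K$ w.h.p. Letting $\delta$ tend to zero slowly proves reliability. ∎
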